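\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\def\C{\mathbb{C}}
\def\G{\mathbb{G}}
\def\K{\mathbb{K}}
\def\Z{\mathbb{Z}}
\def\AA{\mathcal{A}}
\def\BB{\mathcal{B}}
\def\DD{\mathcal{D}}
\def\HH{\mathcal{H}}
\def\LL{\mathcal{L}}
\def\NN{\mathcal{N}}
\def\OO{\mathcal{O}}
\def\TT{\mathcal{T}}
\def\VV{\mathcal{V}}
\def\E{\mathsf{E}}
\def\sphline{\noalign{\vskip3pt}\hline\noalign{\vskip3pt}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\Irr}{Irr}
\DeclareMathOperator{\coker}{coker}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A Bochner theorem for degree-preserving polynomial eigenvalue problems}
\author{Claude}
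\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We classify the orthogonal polynomial sequences that solve a nondegenerate monic polynomial eigenvalue problem whose coefficients are degree-preserving differential operators. The degree of the problem and the orders of the operators are arbitrary, and the orthogonality need not be positive-definite. In large degrees and up to an affine change of variable, the solutions are exactly the orthogonal sequences that are banded combinations of polynomials satisfying an associated Hermite, Laguerre, Jacobi, or Bessel recurrence, or a limiting recurrence of Lommel type. An explicit denominator is also allowed for integer Laguerre and Jacobi parameters and for the Lommel type. The same list results if the operators are degree-preserving of bounded order and depend arbitrarily on the degree, subject to two nonresonance conditions. As a consequence, the connection problem of size $N$ between any two fixed families on the list can be solved in $\OO(N\log N)$ operations in exact arithmetic.
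\end{abstract}

\section{Introduction}

Let $\{p_n(x)\}_{n=0}^\infty$ be the monic polynomials generated by:
\begin{equation}\label{eq:rec}
p_{n+1}(x) = (x-b_n)p_n(x)-a_np_{n-1}(x),\qquad p_0(x)=1,\qquad p_{-1}(x)=0,
\end{equation}
where $a_n,b_n\in\C$ and $a_n\ne0$. By Favard's theorem, such sequences are the monic orthogonal polynomials of quasi-definite linear functionals, and we use the term orthogonal in this sense. Positive measures correspond to $a_n>0$ and real $b_n$. Replacing $(a_n,b_n)$ by $(a_{n+c},b_{n+c})$ gives the associated polynomials $p_n(x;c)$. If the coefficients are rational functions of $n$, then $c$ may be complex.

Let $\DD={\rm d}/{\rm d}x$. An operator $\LL=\sum_i\ell_i(x)\DD^i$ of finite order is {\em degree-preserving} if each $\ell_i$ is a polynomial of degree at most $i$. Its matrix in the monomial basis is upper-triangular and banded, and:
\[
\LL x^t = I(t)x^t+\hbox{lower powers of $x$},
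\]
for a polynomial $I$ that we call the {\em diagonal} of $\LL$.

The linear eigenvalue problem $\LL p_n=\lambda_np_n$ has a long history. In order two, Bochner's theorem~\cite{Bochner} leaves only the Hermite, Laguerre, Jacobi, and Bessel polynomials. Krall~\cite{Krall} poses the problem in every order, and Castillo and Shapiro~\cite{CastilloShapiro} have recently solved it: the only further solutions are rational Darboux transforms of Laguerre and Jacobi families with an integer parameter.

The associated classical polynomials generally lie outside this classification. Their differential equations, found by Askey and Wimp~\cite{AskeyWimp} and Wimp~\cite{Wimp} and unified by Zarzo, Ronveaux, and Godoy~\cite{ZRG}, have order four and contain $n$ in several coefficients. Gr\"unbaum and Haine~\cite{GrunbaumHaine} recover the associated recurrences from a linear problem of order two, but their eigenfunctions are not polynomials in general. Klippenstein and Slevinsky~\cite{KS} show that the polynomials themselves solve a quadratic eigenvalue problem:
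\begin{equation}\label{eq:KS}
\{\AA+\lambda_n\BB\}p_n(x;c)=\lambda_n^2p_n(x;c),
\end{equation}
with degree-preserving $\AA$ and $\BB$. They build a fast transform on this structure, and they suggest looking for similar structure in other families.

We determine all the families that have it. We say that $\{p_n\}$ {\em solves a polynomial eigenvalue problem} if there are degree-preserving operators $\AA_0,\ldots,\AA_{d-1}$ and numbers $\lambda_n\in\C$ such that:
\begin{equation}\label{eq:PEP}
\left\{\AA_0+\lambda_n\AA_1+\cdots+\lambda_n^{d-1}\AA_{d-1}\right\}p_n=\lambda_n^dp_n,\qquad n\ge0,
\end{equation}
and if the problem is nondegenerate, meaning that $\LL(\lambda)=\lambda^d-\sum_j\lambda^j\AA_j$ is not the zero operator for any $\lambda\in\C$. For $d=1$, nondegeneracy says that $\AA_0$ is not a scalar, as in Krall's problem.

The answer involves five {\em model recurrences}:
\begin{equation}\label{eq:model}
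P_{n+1}=(x-\hat b_n)P_n-\hat a_nP_{n-1},
\end{equation}
whose coefficients are listed in Table~\ref{table:models}. The first four are the associated classical recurrences. The fifth is that of the even Lommel polynomials in the squared variable, and it is a limit of the fourth. In each case the coefficients are finite and $\hat a_n\ne0$ for all large $n$.

\begin{table}[t]
\begin{center}
\caption{The model recurrences. The parameters $c,\alpha,\beta\in\C$ and the integer $k\ge0$ are arbitrary. We set $\langle\alpha\rangle=|\alpha|$ if $\alpha\in\Z$ and $\langle\alpha\rangle=0$ otherwise. The last three rows are used in \S\ref{section:models}.}
\label{table:models}
\footnotesize
\begin{tabular}{c|ccccc}
\sphline
 & Hermite & Laguerre & Jacobi & Bessel & Lommel\\
\sphline
$\xi$ & $n+c$ & $n+c+\frac{\alpha}{2}$ & $n+c+\frac{\alpha+\beta}{2}$ & $n+c+\frac{\alpha}{2}$ & $n+c$\\[6pt]
$\hat b_n$ & $0$ & $2\xi+1$ & $\dfrac{\beta^2-\alpha^2}{4\xi(\xi+1)}$ & $\dfrac{-\alpha}{2\xi(\xi+1)}$ & $\dfrac{1}{\xi(\xi+1)}$\\[10pt]
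$\hat a_n$ & $\dfrac{\xi}{2}$ & $\xi^2-\dfrac{\alpha^2}{4}$ & $\dfrac{[4\xi^2-(\alpha+\beta)^2][4\xi^2-(\alpha-\beta)^2]}{16\xi^2(4\xi^2-1)}$ & $\dfrac{\alpha^2-4\xi^2}{4\xi^2(4\xi^2-1)}$ & $\dfrac{1}{\xi^2(4\xi^2-1)}$\\[10pt]
$q$ & $1$ & $x^{\langle\alpha\rangle}$ & $(x-1)^{\langle\alpha\rangle}(x+1)^{\langle\beta\rangle}$ & $1$ & $x^k$\\
\sphline
$\sigma$ & $1$ & $x$ & $x^2-1$ & $x^2$ & $x^2$\\[4pt]
$\Omega_n$ & $-x$ & $\xi-\dfrac{x}{2}$ & $\xi x+\dfrac{\alpha^2-\beta^2}{4\xi}$ & $\xi x+\dfrac{\alpha}{2\xi}$ & $\xi x-\dfrac{1}{\xi}$\\[8pt]
$\theta_n$ & $-2$ & $-1$ & $2\xi+1$ & $2\xi+1$ & $2\xi+1$\\
\sphline
\end{tabular}
\end{center}
\end{table}

\begin{theorem}\label{theorem:main}
For an orthogonal polynomial sequence $\{p_n\}$, the following are equivalent.
\begin{enumerate}
\item[\rm(i)] The sequence solves a polynomial eigenvalue problem.
\item[\rm(ii)] There are degree-preserving operators $\LL_n$ of bounded order, with diagonals $I_n$, such that $\LL_np_n=0$ for large $n$ and:
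\begin{enumerate}
\item[\rm(N1)] there is a $k_0\ge0$ such that, for each fixed integer $k>k_0$, we have $I_n(n-k)\ne0$ for large $n$;
\item[\rm(N2)] for each fixed $j\in\Z$, we have $I_n(j)\ne0$ for large $n$.
\end{enumerate}
\item[\rm(iii)] After an affine change of variable and renormalization, there are polynomials $P_n$ that satisfy a model recurrence for large $n$, an integer $s$, and numbers $v_{n,j}$ such that:
\begin{equation}\label{eq:banded}
q(x)p_n(x)=\sum_{j=-s}^sv_{n,j}P_{n+j}(x)\quad\hbox{for large $n$},
\end{equation}
where $q$ is the polynomial in the same column of Table~\ref{table:models}.
\end{enumerate}
When these conditions hold, one may take $\lambda_n=n$ in Eq.~\eqref{eq:PEP}.
\end{theorem}

No positivity, boundedness, or rationality of the recurrence coefficients is assumed. In (ii), the dependence on $n$ is arbitrary, so nonlinear and multiparameter eigenvalue problems are covered whenever (N1) and (N2) hold. The thresholds for $n$ in these two conditions may depend on $k$ and $j$.

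Multiplication by $x$ acts tridiagonally on the $P_n$, so a banded relation with no factor $q$ implies Eq.~\eqref{eq:banded}. The list therefore contains the associated classical polynomials, with any finite number of recurrence coefficients altered. It also contains the polynomials of every measure that becomes classical or associated classical upon multiplication by a polynomial. Examples are the weight $e^{-x^2}/(1+x^2)$ and Koornwinder's Jacobi weights with endpoint masses~\cite{Koornwinder}, for all $\alpha,\beta>-1$. It does not contain the weights $(1+x^2)e^{-x^2}$ or $e^{-x^4}$; see Remark~\ref{remark:nonexamples}.

The solution for $d=1$ in~\cite{CastilloShapiro} starts from two facts: the operator is symmetric, and it determines $a_n$ and $b_n$ as rational functions of $n$. Neither is available for $d>1$. For instance, if $\HH P_n=nP_n$, then $(\HH-n)(\HH-n+1)$ annihilates $P_n+v_nP_{n-1}$ whatever the number $v_n$ may be. We proceed instead through the Laguerre--Hahn class, which consists of the families whose Stieltjes series satisfies a Riccati equation with rational coefficients. Its relation to differential equations goes back to Hahn~\cite{Hahn} and Magnus~\cite{Magnus}. Khalfallah and da Rocha~\cite{KdR} record the passage from a fourth-order equation to a Riccati equation as a conjecture. We establish this passage in every order under (N1), and then use (N2) and an index formula to limit the singularities.

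The five recurrences are not new. Apart from initial coefficients, they belong to the Laguerre--Hahn families of class zero, which are described by Bouakkaz and Maroni~\cite{BouakkazMaroni}. Lommel families also arise in the classification of hypergeometric families by Bernstein, Gourevitch, and Sahi~\cite{BGS}.

We prove (iii)$\Rightarrow$(i) in \S\ref{section:sufficiency} and (ii)$\Rightarrow$(iii) in \S\S\ref{section:riccati}--\ref{section:reduction}, and we return to the connection problem in \S\ref{section:fast}. Throughout, ``bounded'' means bounded independently of $n$, and the degree of a series in $\C((1/x))$ is its highest exponent. The remaining implication is elementary.

\begin{proof}[Proof that {\rm(i)} implies {\rm(ii)}]
Let $\LL_n=\LL(\lambda_n)$. The diagonal $I(\lambda,t)$ of $\LL(\lambda)$ is monic in $\lambda$, and $I(\lambda_n,n)=0$. A nonzero differential operator has a finite-dimensional kernel, so the sequence $\lambda_n$ takes each value finitely often. This gives (N2).

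Write $I(\lambda,t)=f(\lambda)g(\lambda,t)$, where $g$ is monic in $\lambda$ and every irreducible factor of $g$ involves $t$. For large $n$, we have $f(\lambda_n)\ne0$ and $g(\lambda_n,n)=0$. A polynomial that involves $t$ is not periodic in $t$, so $g(\lambda,t)$ and $g(\lambda,t-k)$ are coprime for all $k$ greater than some $k_0$. Their resultant in $\lambda$ is then a nonzero polynomial in $t$. Hence $g(\lambda_n,n-k)\ne0$ for large $n$, which gives (N1).
\end{proof}

\section{The five model recurrences}\label{section:models}

Let $\sigma$ be a monic polynomial of degree at most two and let $M$ be a traceless $2\times2$ polynomial matrix. For a row vector $e$ and a scalar $y$, we set:
\[
\partial e=\sigma e'+eM,\qquad \partial y=\sigma y'.
\]
Since $\tr M=0$, the Leibniz rule holds for $\partial$ applied to the determinant $\det(e,f)$ of two rows.

Suppose that polynomial rows $e_n$ satisfy Eq.~\eqref{eq:model}, for the moment with arbitrary $\hat b_n$ and $\hat a_n\ne0$, and that the matrix $\Psi_n$ with rows $e_n$ and $e_{n-1}$ has a nonzero constant determinant. Then $M_n=(\partial\Psi_n)\Psi_n^{-1}$ is a traceless polynomial matrix, and:
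\[
M_{n+1}\hat T=\hat TM_n+\sigma\hat T',\qquad \hat T=\begin{pmatrix}x-\hat b_n&-\hat a_n\\1&0\end{pmatrix}.
\]
Entry by entry, this says that:
\begin{equation}\label{eq:Mn}
M_n=\begin{pmatrix}\Omega_n&-\hat a_n\theta_n\\ \theta_{n-1}&-\Omega_n\end{pmatrix},
\end{equation}
where the polynomials $\Omega_n$ and $\theta_n$ satisfy the familiar Laguerre--Freud equations~\cite{Magnus}:
\begin{align}
\Omega_{n+1}+\Omega_n&=(x-\hat b_n)\theta_n,\label{eq:S1}\\
(x-\hat b_n)(\Omega_{n+1}-\Omega_n)&=\sigma+\hat a_{n+1}\theta_{n+1}-\hat a_n\theta_{n-1}.\label{eq:S2}
\end{align}
Conversely, every solution of these equations for $n\ge n_0$ arises in this way, with $\Psi_{n_0}$ the identity and $M=M_{n_0}$.

\begin{lemma}[compare~\cite{BouakkazMaroni}]\label{lemma:five}
Up to an affine change of variable and renormalization, the solutions of Eqs.~\eqref{eq:S1} and~\eqref{eq:S2} for large $n$ in which every $\theta_n$ is a nonzero constant are those in Table~\ref{table:models}.
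\end{lemma}
\begin{proof}
Both $\Omega_{n+1}\pm\Omega_n$ have degree at most one, so we may write $\Omega_n=\omega_nx+\eta_n$. Eq.~\eqref{eq:S1} says that $\theta_n=\omega_n+\omega_{n+1}$ and $\hat b_n=-(\eta_n+\eta_{n+1})/\theta_n$, and Eq.~\eqref{eq:S2} gives $\omega_{n+1}-\omega_n=\sigma''/2$. Multiplying Eq.~\eqref{eq:S2} by $\theta_n$, using Eq.~\eqref{eq:S1}, and summing, we obtain the equivalent equation:
\begin{equation}\label{eq:S3}
\Omega_n^2-\hat a_n\theta_n\theta_{n-1}=\rho+\mu_n\sigma,\qquad\mu_{n+1}-\mu_n=\theta_n,
\end{equation}
where $\rho=\rho_2x^2+\rho_1x+\rho_0$ does not depend on $n$. Below, $\xi$ denotes $n$ plus a constant.

If $\sigma=1$, then $\omega_n\ne0$ and $\eta_n$ are constant. We normalize $\Omega_n=-x$ and find $\hat a_n=\xi/2$.

If $\sigma=x$, then $\omega_n$ is a nonzero constant, which we scale to $-\frac12$. Eq.~\eqref{eq:S3} gives $\eta_n=\xi$ and $\hat a_n=\xi^2-\rho_0$, and we write $\rho_0=\alpha^2/4$.

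If $\sigma=x^2-\epsilon$ with $\epsilon\in\{0,1\}$, then $\omega_n=\xi$ and we may take $\mu_n=\xi^2$. Eq.~\eqref{eq:S3} becomes:
\[
\rho_2=0,\qquad\eta_n=\frac{\rho_1}{2\xi},\qquad(4\xi^2-1)\hat a_n=\eta_n^2-\rho_0+\epsilon\xi^2.
\]
For $\epsilon=1$, we write $\rho(1)=\alpha^2$ and $\rho(-1)=\beta^2$. For $\epsilon=0$, we have $\rho\ne0$ because $\hat a_n\ne0$, and a scaling gives either $\rho=\alpha x+1$ or $\rho=-2x$. These are the last three columns.
\end{proof}

The left-hand side of Eq.~\eqref{eq:S3} is $-\det M_n$. At a zero $\zeta$ of $\sigma$, the matrices $M(\zeta)$ and $M_n(\zeta)$ are similar, so their eigenvalues are $\pm\sqrt{\rho(\zeta)}$. At a simple zero, these are:
\begin{equation}\label{eq:residue}
\pm\tfrac12\gamma\sigma'(\zeta),
\end{equation}
where $\gamma$ is the {\em parameter at} $\zeta$, namely $\alpha$ at $\zeta=0$ or $1$, and $\beta$ at $\zeta=-1$. At a double zero, $M(0)$ is nilpotent in the Lommel case and invertible in the Bessel case.

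Now fix a model recurrence and a large $n_0$, and let $\Psi_{n_0}$ be the identity and $M=M_{n_0}$. Since $\partial^2\Psi_n=(\sigma M_n'+M_n^2)\Psi_n$, we have:
\begin{equation}\label{eq:second}
\partial^2e_n=U_ne_n,\qquad U_n=\rho+(\mu_n+\omega_n)\sigma,\qquad n\ge n_0-1.
\end{equation}
Up to sign, the two entries of $e_n$ are $\det(e_n,e_m)$ for $m=n_0-1$ and $m=n_0$. The next lemma is Eq.~\eqref{eq:KS} of Klippenstein and Slevinsky in a form that covers all five columns. Its proof is the classical computation for a product of solutions of two second-order equations~\cite[\S5.4]{Watson}.

\begin{lemma}\label{lemma:QEP}
Let $y=\det(e_n,e_m)$ and $\lambda=(n-m)\theta_m+\frac12\sigma''(n-m)^2$. Then $\{\AA+\lambda\BB\}y=\lambda^2y$, with the degree-preserving operators:
\[
\AA=-\DD^2(\sigma\DD)^2+2\DD(2U_m\DD+U_m'),\qquad\BB=\DD(2\sigma\DD+\sigma').
\]
The diagonal of $\lambda^2-\lambda\BB-\AA$ is $[\lambda-\frac12\sigma''(t+1)^2]^2-\theta_m^2(t+1)^2$.
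\end{lemma}
\begin{proof}
Let $\partial^2e=Ue$ and $\partial^2f=Vf$, and put $y=\det(e,f)$ and $\tilde y=\det(\partial e,f)-\det(e,\partial f)$. The Leibniz rule gives:
\begin{equation}\label{eq:product}
\partial\tilde y=(U-V)y,\qquad\partial^3y=2(U+V)\partial y+y\,\partial(U+V)-(U-V)\tilde y.
\end{equation}
For $e=e_n$ and $f=e_m$, we have $U-V=\lambda\sigma$. We divide the second identity by $\sigma$, differentiate, and use $\tilde y'=\lambda y$ to obtain the equation. The diagonal follows by applying the operators to $x^t$, since the coefficient of $x^2$ in $4U_m$ is $\theta_m^2-\sigma''/2$.
\end{proof}

\section{From banded connections to eigenvalue problems}\label{section:sufficiency}

We keep the notation of \S\ref{section:models}. The main task is to trade the denominator $q$ in Eq.~\eqref{eq:banded} for derivatives. The following property of $q$ makes this possible. Here and below, $z=x-\zeta$ is the local variable at a point $\zeta$.

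\begin{lemma}\label{lemma:commutant}
Let $\zeta$ be a zero of $q$, and let $h\in\C[[z]]^{2\times2}$ satisfy $\sigma h'=Mh-hM$. Then $h$ is the sum of a constant scalar matrix and an element of $q\,\C[[z]]^{2\times2}$.
\end{lemma}
\begin{proof}
The trace and determinant of $h$ are constant, so we may assume that $\tr h=0$.

Consider the Lommel case. We have $\partial(eh)=(\partial e)h$, so Eq.~\eqref{eq:product} applies to $y=\det(e_nh,e_n)$ with $U=V=U_n$, a polynomial whose lowest term is $-2x$. If $y$ had lowest term $x^j$, then the right-hand side of the second identity would have lowest term $-(8j+4)x^{j+2}$, while $\partial^3y$ is divisible by $x^{j+3}$. Thus $y=0$, and every $e_n$ is a left eigenvector of $h$. Three consecutive $e_n$ are pairwise independent, so $h$ is scalar, and $h=0$.

Otherwise, $\zeta$ is a simple zero of $\sigma$ whose parameter is $\pm k$, where $k\ge1$ is the multiplicity of $\zeta$ in $q$. Suppose that $h\ne0$ has lowest term $z^jh_j$. Then $j\sigma'(\zeta)h_j=M(\zeta)h_j-h_jM(\zeta)$, so $j=0$ or $j=k$ by Eq.~\eqref{eq:residue}. We must exclude $j=0$.

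If $j=0$, then $h_0$ is a nonzero multiple of $M(\zeta)$, and $h$ has two distinct constant eigenvalues. Its eigenvectors over $\C[[z]]$ diagonalize the system $\sigma v'=Mv$, which therefore has a formal solution $v=z^{-k/2}(v_0+v_1z+\cdots)$ with $v_0\ne0$. There are arbitrarily large $n$ with $e_n(\zeta)v_0\ne0$, and $y=e_nv$ satisfies $\partial^2y=U_ny$.

Choose a polynomial $\chi$ of degree at most one such that $\chi(\zeta)=k\sigma'(\zeta)/2$ and $\chi^2-\rho$ is a constant multiple of $\sigma$. We take $\chi=(k-x)/2$ in the Laguerre case, and interpolate square roots of $\rho(\pm1)$ in the Jacobi case. Then $Y=y\exp(-\int\chi/\sigma)$ is a Laurent series $\sum_{i\ge-k}Y_iz^i$ with $Y_{-k}\ne0$, and it solves:
\[
\sigma Y''+(\sigma'+2\chi)Y'=\kappa_nY,
\]
where $\kappa_n-\mu_n-\omega_n$ is constant, so that $|\kappa_n|\to\infty$. If $I$ is the diagonal of the operator on the left, then:
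\[
\sigma'(\zeta)(i+1)(i+1+k)Y_{i+1}=[\kappa_n-I(i)]Y_i.
\]
For large $n$, this shows successively that $Y_{-k},\ldots,Y_{-1}$ are nonzero, and $i=-1$ gives a contradiction.
\end{proof}

\begin{lemma}\label{lemma:span}
If Eq.~\eqref{eq:banded} holds, then there is an $L$ such that, for large $n$, the polynomial $p_n$ is a linear combination of the entries of the matrices $\DD^i(x^j\Psi_n)$ with $0\le i,j\le L$.
\end{lemma}
\begin{proof}
Let $\TT=\C[x]^{2\times2}$ and $\TT_\zeta=\C[[z]]^{2\times2}$, and define $\delta t=t'-\sigma^{-1}(Mt-tM)$ for a matrix $t$. Then $\tr\delta t=(\tr t)'$. We claim that there is an $m$ such that:
\begin{equation}\label{eq:claim}
t\in q^{-1}\TT\quad{\rm and}\quad\tr t\in\C[x]\quad\Longrightarrow\quad t\in\TT+\delta\TT+\cdots+\delta^m\TT.
\end{equation}

Let $t$ be such a matrix and let $\zeta$ be a zero of $q$. Every linear functional on $\C((z))^{2\times2}$ that vanishes on $\TT_\zeta$ has the form $\Res\tr(h\,\cdot\,)$ with $h\in\TT_\zeta$. Integrating by parts, we see that it vanishes on $\sum_{i\ge0}\delta^i\TT_\zeta$ exactly when $\delta^ih\in\TT_\zeta$ for all $i$. These $h$ form a free $\C[[z]]$-module on which $\delta$ acts without a pole, so the module has a basis of solutions of $\delta h=0$. By Lemma~\ref{lemma:commutant}, $\tr(ht)$ has no pole for any $h$ in this module. Hence all of these functionals vanish at $t$, and $t\in\sum_i\delta^i\TT_\zeta$.

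The same inclusion is trivial at any other zero of $\sigma$. By the Chinese remainder theorem, there are finitely many $t_i\in\TT$ such that $t-\sum_{i\ge1}\delta^it_i$ has no pole. Since $q^{-1}\TT/\TT$ is finite-dimensional, one $m$ serves for every $t$. This proves Eq.~\eqref{eq:claim}.

By the recurrence, Eq.~\eqref{eq:banded} reads $qp_n=g_n\Psi_nP$, where $P=(P_{n_0},P_{n_0-1})^\top$ and $g_n$ is a polynomial row of bounded degree. The matrix $q^{-1}Pg_n\Psi_n$ has trace $p_n$. As $\TT=\TT\Psi_n$, Eq.~\eqref{eq:claim} gives:
\begin{equation}\label{eq:tn}
q^{-1}Pg_n\Psi_n=\sum_{i=0}^m\delta^i(X_{n,i}\Psi_n),\qquad X_{n,i}\in\TT.
\end{equation}
For $1\le i\le m$, we have $\delta^i(\sigma^m\TT)\subset\TT$. We may therefore reduce $X_{n,i}$ modulo $\sigma^m$ and absorb the change in $X_{n,0}$. Since:
\[
\delta(X\Psi_n)=\left[X'+\sigma^{-1}(XM_n-MX)\right]\Psi_n,
\]
and $\deg M_n\le1$, Eq.~\eqref{eq:tn} then shows that $X_{n,0}$ has bounded degree too. Taking traces gives $p_n=\sum_i\DD^i\tr(X_{n,i}\Psi_n)$.
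\end{proof}

\begin{proof}[Proof that {\rm(iii)} implies {\rm(i)}]
Let $\VV$ be the ring of degree-preserving operators, which is invariant under affine changes of variable. It is the enveloping algebra of the Lie algebra spanned by $\DD$ and $x\DD$, so it is Noetherian. It acts termwise on sequences of polynomials indexed by large $n$, and it commutes with multiplication by $n$.

Let $\NN_0$ be the $\VV$-module generated by the entries of the sequences $n^i\Psi_n$, $i\ge0$. In Lemma~\ref{lemma:QEP}, $\lambda$ is a nonconstant polynomial in $n$, so $\NN_0$ is finitely generated. Since $\VV+x\VV=\VV+\VV x$, each $\NN_{j+1}=\NN_j+x\NN_j$ is also a finitely generated $\VV$-module that is stable under multiplication by $n$.

Collect the finitely many sequences of Lemma~\ref{lemma:span} in a vector $\boldsymbol y$. Its entries lie in $\NN_L$, so the increasing chain of modules $\sum_{j<d}\VV n^j\boldsymbol y$ stabilizes. Thus there is a monic $\LL(\lambda)\in\VV[\lambda]$ with $\LL(n)\boldsymbol y=0$, and it follows that $\LL(n)p_n=0$ for large $n$.

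We divide $\LL(\lambda)$ by all of its scalar factors $\lambda-\lambda_*$. It remains monic, and it annihilates $p_n$ at $\lambda=n$ for all $n\ge n_1$, say. Multiplying on the left by $\prod_{j=0}^{n_1-1}(\lambda-j+\DD^{n_1})$ gives a nondegenerate problem that holds for all $n\ge0$.
\end{proof}

\section{From differential equations to a Riccati equation}\label{section:riccati}

We now begin the proof that (ii) implies (iii). With the convention $a_0=1$, let:
\[
T_n=\begin{pmatrix}x-b_{n-1}&-a_{n-1}\\1&0\end{pmatrix},\qquad
\Phi_n=T_n\cdots T_1=\begin{pmatrix}p_n(x)&-p_{n-1}(x;1)\\p_{n-1}(x)&-p_{n-2}(x;1)\end{pmatrix}.
\]
Let $u_0=(1,0)^\top$ and $u_n=\Phi_nu_0$. The Stieltjes series $S\in\C((1/x))$ of the family satisfies:
\begin{equation}\label{eq:pade}
p_n(x)S(x)-p_{n-1}(x;1)=a_1\cdots a_n\,x^{-n-1}+\hbox{lower powers of $x$}.
\end{equation}
In particular, $S$ is not rational. If $w=(S,1)^\top$, then $\Phi_nw$ has degree $-n$.

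Let $\G$ be the ring of {\em germs} of complex sequences, in which two sequences are identified if they agree for large $n$. A germ is a unit exactly when it is nonzero for large $n$. The backward shift $(\E f)(n)=f(n-1)$ is an automorphism of $\G$. A sequence of Laurent series of degrees at most $n+\OO(1)$ defines an element of $x^n\G((1/x))$ by taking the germ of the coefficient of $x^{n-j}$ for each fixed $j$. The operators $\DD$ and $\E$ act on this space and commute, with $\E x^n=x^{n-1}$. We write $u$ and $\Phi$ for the germs of $u_n$ and $\Phi_n$ in this sense, and $T\in\G[x]^{2\times2}$ for the germ of $T_n$. Then $u=T\,\E u$ and $\Phi w=0$, so that the columns of $\Phi$ are $u$ and $-Su$.

\begin{proposition}\label{proposition:riccati}
Assume condition {\rm(ii)}, except possibly for {\rm(N2)}. There are $A\in\C(x)^{2\times2}$ and a nonzero $W\in\C[x]$ with the following properties.
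\begin{enumerate}
\item[\rm(a)] If $A_n$ is defined by:
\begin{equation}\label{eq:An}
\Phi_n'=A_n\Phi_n-\Phi_nA,
\end{equation}
then $WA$ and $WA_n$ are polynomial matrices of bounded degree.
\item[\rm(b)] There is a $\phi\in\C((1/x))$ with $w'-Aw=\phi w$. Equivalently:
\begin{equation}\label{eq:riccati}
S'=-A_{21}S^2+(A_{11}-A_{22})S+A_{12}.
\end{equation}
\item[\rm(c)] There are an $r\in\{1,2\}$ and a $\C$-algebra homomorphism $\iota$ from $\G$ to an algebraically closed field $\K$ such that the $2r$ entries in the first $r$ columns of $\iota(\Phi)$ are linearly independent over $\K(x)$. If $r=1$, then $A_{11}=A_{21}=0$. If $r=2$, then $A_{21}\ne0$.
\end{enumerate}
\end{proposition}

The proof borrows two ideas from difference algebra: the decomposition of a simple difference ring~\cite{vdPS1}, and the principle that differential relations among solutions of a recurrence produce a compatible first-order system~\cite{HardouinSinger}. We prove what we need directly.

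Write $p_n=\sum_jc_j(n)x^{n-j}$. To {\em saturate} a subalgebra of $\G$ is to invert those of its elements that are units of $\G$. Let $R$ be the saturation of the $\C$-algebra generated by the germs $n$ and $c_j(n-i)$ for all $i,j\ge0$. Then $\E R\subset R$, and comparing coefficients in Eq.~\eqref{eq:rec} shows that $T$ is invertible over $R[x]$.

\begin{lemma}\label{lemma:simple}
The only ideals $J$ of $R$ with $\E J\subset J$ are $0$ and $R$. The total ring of fractions of $R$ is a finite product of fields $Q=K_1\times\cdots\times K_m$, and $\E$ extends to $Q$, embedding $K_i$ in $K_{i+1}$ with indices taken modulo $m$.
\end{lemma}
\begin{proof}
Let $R'$ be the saturation of the algebra generated by $n$, the coefficients of $\LL_n$ and $\LL_{n-1}$, and the germs $c_j(n)$ and $c_j(n-1)$ for $j\le k_0$. It is a localization of a finitely generated algebra, so it is Noetherian. The coefficient of $x^{n-k}$ in $\LL_np_n=0$ expresses $I_n(n-k)c_k(n)$ in terms of the $c_j(n)$ with $j<k$. By (N1) and induction, $R'$ contains every $c_k(n)$, and likewise every $c_k(n-1)$. Comparing coefficients in:
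\[
a_{n-1}p_{n-2}=(x-b_{n-1})p_{n-1}-p_n,
\]
we find that $R'$ contains $b_{n-1}$, then $a_{n-1}$ and its inverse, and then every $c_k(n-2)$. Repeating this step gives $R\subset R'$.

Let $J\ne0$ satisfy $\E J\subset J$, and choose $f_1,\ldots,f_l\in J$ that generate $JR'$. Each $\E f_i$ is a combination of the $f_j$ with coefficients in $R'$. Hence, beyond some fixed index, a common zero $n$ of the $f_j$ forces a common zero at $n-1$. Since $J\ne0$, there are only finitely many common zeros. As $\C^l$ is not a countable union of hyperplanes, some $\C$-linear combination of the $f_j$ is nonzero for all large $n$. It is a unit of $R$, so $J=R$.

The ring $R'$ is reduced and Noetherian, so the zero ideal of $R$ is a finite intersection of prime ideals. Thus $R$ has finitely many minimal primes $\mathfrak p_i$, their intersection is zero, and $Q$ is the product of the fraction fields $K_i$ of $R/\mathfrak p_i$. Since $\E$ is injective, the preimages $\E^{-1}\mathfrak p_i$ in $R$ also intersect in zero. Each minimal prime therefore equals one of them, and taking preimages permutes the minimal primes. The intersection over one cycle is a proper $\E$-stable ideal, so it is zero, and there is only one cycle.
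\end{proof}

\begin{proof}[Proof of Proposition~\ref{proposition:riccati}]
Let $F=\prod_iK_i(x)$, and regard $u$ as a vector over $x^nQ((1/x))$. In this space:
\begin{equation}\label{eq:drop}
\E y=\kappa y\ \hbox{with $\kappa$ a unit of $Q$}\quad\Longrightarrow\quad y=0,
\end{equation}
because $\E$ lowers the highest exponent by one and $\kappa$ preserves it.

For $j\ge0$, let $J_j$ be the module of rows $e\in F^{1\times2}$ such that $eu^{(j)}$ lies in the $F$-span of the entries of $u,u',\ldots,u^{(j-1)}$. Since $\E u=T^{-1}u$, this module is stable under $e\mapsto(\E e)T^{-1}$. By Lemma~\ref{lemma:simple}, it has the same rank over every factor $K_i(x)$.

This rank cannot be one. Otherwise, $J_j=Fe$ for a polynomial row $e=(e^1,e^2)$ whose entries are coprime over each $K_i$. The entries of $(\E e)T^{-1}$ are coprime too, so $(\E e)T^{-1}=\kappa e$ for a unit $\kappa$ of $Q$. Then $\E(eu)=\kappa eu$, and $eu=0$ by Eq.~\eqref{eq:drop}. Thus $u=yf$ for a scalar series $y$, where $f=(e^2,-e^1)^\top$. The vector $T\,\E f$ has coprime entries and is annihilated by $e$, so it equals $\kappa'f$ for a unit $\kappa'$. Hence $y=\kappa'\E y$ and $y=0$, which is absurd.

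Next, we localize $\G$ at the nonzerodivisors of $R$, pass to a residue field, and take its algebraic closure. This gives $\iota:\G\to\K$, which induces an embedding of one factor of $Q$, say $K_1$. By (N1), $\iota(\LL_n)$ is a nonzero operator, and it annihilates the first entry of $\iota(u)$. Laurent series with coefficients in $K_1$ are linearly dependent over $\K(x)$ only if they are so over $K_1(x)$. Therefore some $J_j$ is nonzero.

Let $r$ be the least index with $J_r\ne0$. Then $J_r=F^{1\times2}$, and $r\ge1$ because $u\ne0$. The entries of $u,\ldots,u^{(r-1)}$ are independent over $F$, so there is a unique monic operator of order $r$ with coefficients in $F^{2\times2}$ that annihilates $u$. We write it as:
\[
\boldsymbol L=\DD^r-r\boldsymbol A\DD^{r-1}+\cdots.
\]
By uniqueness, $\boldsymbol L=T(\E\boldsymbol L)T^{-1}$. The coefficients of $\DD^{r-1}$ give:
\begin{equation}\label{eq:compatible}
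\boldsymbol A=T(\E\boldsymbol A)T^{-1}+T'T^{-1}.
\end{equation}

The polynomials $f\in R[x]$ with $f\boldsymbol A\in R[x]^{2\times2}$ form a nonzero ideal, which is $\E$-stable by Eq.~\eqref{eq:compatible}. The leading coefficients of its nonzero elements of least degree, together with zero, form an $\E$-stable ideal of $R$. By Lemma~\ref{lemma:simple}, there is a monic element $W$ of least degree. Then $\E W-W$ has smaller degree and must vanish, so $W\in\C[x]$. Consequently, $\boldsymbol A$ is the germ of a sequence $A_n$ for which $WA_n$ is polynomial of bounded degree. Eq.~\eqref{eq:compatible} says that $A=\Phi_n^{-1}(A_n\Phi_n-\Phi_n')$ is independent of $n$ for large $n$. Since $\det\Phi_n$ is a nonzero constant, this proves (a).

For (b), write $w'-Aw=\phi w+\chi u_0$. Multiplying by $\Phi_n$ gives:
\[
\chi u_n=(\DD-A_n-\phi)\Phi_nw.
\]
The right-hand side has degree at most $\OO(1)-n$ and $u_n$ has degree $n$, so $\chi=0$.

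For (c), Eq.~\eqref{eq:An} shows that the $F$-span of the four entries of $\Phi$ is closed under differentiation, so $r\le2$. The first column of that equation is:
\[
u'=\boldsymbol Au-A_{11}u+A_{21}Su.
\]
If $r=1$, then $u'=\boldsymbol Au$, and $A_{11}=A_{21}=0$ because $S$ is not rational. If $r=2$, then the independence of the entries of $u$ and $u'$ implies that $A_{21}\ne0$ and that the entries of $u$ and $Su$ are independent. In both cases, independence over $F$ passes to $K_1(x)$ and then to $\K(x)$.
\end{proof}

\section{On the singularities of the first-order system}\label{section:index}

Let $\nabla=\DD-A$ act on column vectors, and let $\Sigma$ be the set of zeros of $W$. By the Levelt--Turrittin classification~\cite[Ch.~3]{vdPS2}, at each $\zeta\in\Sigma$ the operator $\nabla$ on $\C((z))^2$ has exactly one of four forms. We attach an integer $m_\zeta$ to each of them. Here $\chi,\chi_1,\chi_2\in\C((z))$, and $f_1,f_2$ is a suitable basis.
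\begin{enumerate}
\item[(0)] $\nabla f_i=\chi f_i$ for $i=1,2$. We set $m_\zeta=0$.
\item[(1)] $\nabla f_i=\chi_if_i$, where $\chi_1-\chi_2\notin z^{-1}\Z+\C[[z]]$. We let $m_\zeta\ge1$ be the order of the pole of $\chi_1-\chi_2$.
\item[(2)] $\nabla f_1=\chi f_1$ and $\nabla f_2=\chi f_2+z^{-1}f_1$. We set $m_\zeta=1$.
\item[(3)] The space may be identified with $\C((z^{1/2}))$ so that $\nabla=\DD+\chi+z^{1/2}\chi_1$, where $\chi_1$ has a pole of order $m_\zeta\ge2$.
\end{enumerate}
At infinity, $\nabla$ is triangular in the basis $w,u_0$, with diagonal entries $\DD+\phi$ and $\DD+\psi$, where $\psi=-\tr A-\phi$. We set:
\[
m_\infty=\max\{0,1+\deg(\phi-\psi)\}.
\]

We use two standard index formul\ae~\cite[II.6.21]{Deligne}, \cite{Malgrange}, \cite[\S2.9]{Katz}. Let $\Delta$ be $\DD$ plus an $l\times l$ matrix over $\K[x,1/W]$. First, on vectors of formal Laurent series at any point, including infinity, the kernel and cokernel of $\Delta$ have the same finite dimension. Second, on $\K[x,1/W]^l$:
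\begin{equation}\label{eq:deligne}
\dim\coker\Delta-\dim\ker\Delta=l(|\Sigma|-1)+\sum_{\zeta\in\Sigma\cup\{\infty\}}\Irr_\zeta(\Delta).
\end{equation}
The irregularity $\Irr_\zeta$ is the sum of the pole orders of the exponents in the $l$ formal exponential factors at $\zeta$. It is additive over the diagonal of a triangular system. Our use of Eq.~\eqref{eq:deligne} is in the spirit of Katz's characterization of hypergeometric equations by their Euler characteristic~\cite{Katz}.

\begin{proposition}\label{proposition:index}
Assume condition {\rm(ii)}.
\begin{enumerate}
\item[\rm(a)] We have $m_\infty+\sum_{\zeta\in\Sigma}m_\zeta\le2$.
\item[\rm(b)] If $\zeta\in\Sigma$ and $h\in\C((z))^{2\times2}$ commutes with $\nabla$, then $hu_0\in\C[[z]]^2$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $\LL^{(1)}=\iota(\LL_n)$ and $\LL^{(2)}=\iota(\LL_{n-1})$. By (N2), their diagonals have no integer zeros. Hence both operators are bijective on $\K[x]$ and injective on $\K((1/x))$.

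Let $A_*=\iota(\boldsymbol A)$, and let $B$ be the leading $r\times r$ block of $A$. For a $2\times r$ matrix $Y$, define:
\[
\Delta Y=Y'-A_*Y+YB.
\]
Repeated differentiation expresses $\LL^{(i)}Y_{i1}$ as a linear form in the entries of $Y$ plus a linear differential expression $\mathcal G_i(\Delta Y)$, both with coefficients in $\K[x,1/W]$. If $Y$ consists of the first $r$ columns of $\iota(\Phi)$, then $\Delta Y=0$ and $\LL^{(i)}Y_{i1}=0$. By Proposition~\ref{proposition:riccati}(c), the linear form is zero. Thus, for every $Y$:
\begin{equation}\label{eq:key}
\LL^{(i)}Y_{i1}=\mathcal G_i(\Delta Y),\qquad i=1,2.
\end{equation}
If $r=2$, then $B_{21}\ne0$, so the second column of $Y$ is a linear expression, with rational coefficients, in its first column, the derivative of that column, and $\Delta Y$. It follows that $\Delta$ is injective on $\K((1/x))^{2\times r}$. By the local index formula, it is bijective there.

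{\em Local solvability implies global solvability.} Let $G\in\K[x,1/W]^{2\times r}$, and suppose that $\Delta Y_\zeta=G$ has a formal Laurent solution $Y_\zeta$ at each $\zeta\in\Sigma$. Let $Y$ be the solution at infinity, and let $\pi_i$ be the sum over $\Sigma$ of the principal parts of $(Y_\zeta)_{i1}$. By Eq.~\eqref{eq:key}, the rational function $\mathcal G_i(G)-\LL^{(i)}\pi_i$ has no finite pole. It therefore equals $\LL^{(i)}\tilde\pi_i$ for a polynomial $\tilde\pi_i$. Injectivity at infinity gives $Y_{i1}=\pi_i+\tilde\pi_i$, so $Y$ is rational. It has no pole outside $\Sigma$, since $\Delta Y$ would have one too.

We have shown that $\Delta$ is injective on $\K[x,1/W]^{2\times r}$ and that its cokernel embeds in the direct sum of the local cokernels at the points of $\Sigma$. Let $d_\zeta$ be the dimension of the local kernel at $\zeta$. The two index formul\ae\ give:
\begin{equation}\label{eq:budget}
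\Irr_\infty(\Delta)+\sum_{\zeta\in\Sigma}\left[2r-d_\zeta+\Irr_\zeta(\Delta)\right]\le2r.
\end{equation}

{\em The finite terms.} Applying $\iota$ to the Taylor coefficients of $\Phi_n$ at $\zeta$ gives a matrix $\Phi_\zeta$ that is invertible over $\K[[z]]$. By Eq.~\eqref{eq:An}:
\begin{equation}\label{eq:localiso}
\Delta(\Phi_\zeta H)=\Phi_\zeta(H'-AH+HB).
\end{equation}
The operator on the right is the one induced by $\nabla$ on the linear maps from an invariant subspace of dimension $r$ into $\C((z))^2$, with constants extended to $\K$. We read off $(d_\zeta,\Irr_\zeta)$ from the four forms:
\[
(0):\ (2r,0),\qquad(1):\ (r,r(m_\zeta-1)),\qquad(2):\ (r,0),\qquad(3):\ (1,2m_\zeta-3).
\]
Form (3) has no invariant line, so it occurs only with $r=2$. In every case, the bracket in Eq.~\eqref{eq:budget} equals $rm_\zeta$.

{\em The term at infinity.} By Eq.~\eqref{eq:pade}, the sequence $x^n\Phi_nw$ defines a vector over $\G[[1/x]]$ whose second entry has a unit constant term. Its image $w_*$ under $\iota$ is nonzero, and:
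\[
(\DD-A_*)w_*=\left(\phi+\iota(n)/x\right)w_*.
\]
Since $\tr A_*=\tr A$, the operator $\DD-A_*$ is triangular at infinity with diagonal entries $\DD+\phi+\iota(n)/x$ and $\DD+\psi-\iota(n)/x$. The diagonal entries of $\DD-B$ are $\DD+\phi$ and $\DD+\psi$ if $r=2$. If $r=1$, the only entry is $\DD=\DD+\psi$. Thus $\Delta$ is triangular, with $r$ diagonal entries of irregularity zero and $r$ of irregularity $m_\infty$. Dividing Eq.~\eqref{eq:budget} by $r$ proves (a).

For (b), let $H$ consist of the first $r$ columns of $h$, and let $Y=\Phi_\zeta H$. Then $\Delta Y=0$ by Eq.~\eqref{eq:localiso}, so $\LL^{(i)}Y_{i1}=0$. If $\pi$ is the principal part of $Y_{i1}$, then $\LL^{(i)}\pi$ is a rational function of negative degree with no finite pole. It is zero, and so $\pi=0$. Hence $\Phi_\zeta hu_0$ has no pole, and neither does $hu_0$.
\end{proof}

\begin{remark}\label{remark:nonexamples}
Let $\varpi(x)$ be one of the weights $e^{-x^4}$ or $(1+x^2)e^{-x^2}$ on the real line. Integration by parts shows that $S'-(\varpi'/\varpi)S$ is rational. The series $S$ diverges, so it is not algebraic, and this is its only Riccati equation. If (ii) held, we would have $A_{11}=A_{21}=0$ and $A_{22}=-\varpi'/\varpi$. For the first weight, $m_\infty=4$, contrary to (a). For the second, $m_\infty=2$, so the point $\zeta={\rm i}$ has form (0). Then $\nabla v=0$ has a Laurent solution with second entry $1/\varpi$, and the matrix $h$ with $hu_0=v$ and $hv=0$ contradicts (b).

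The second weight shows that the negative integers cannot be omitted from (N2). Indeed, $(1+x^2)p_n$ is a combination of the Hermite polynomials of degrees $n$ and $n+2$. With $\HH=x\DD-\frac12\DD^2$, the operator $\DD^2(\HH-n-2)(\HH-n)(1+x^2)$ is degree-preserving and annihilates $p_n$. Its diagonal is $(t+1)(t+2)(t-n)(t-n+2)$.
\end{remark}

\section{Reduction to a model recurrence}\label{section:reduction}

By Proposition~\ref{proposition:index}, the polynomial:
\[
\sigma=\prod_{\zeta\in\Sigma}(x-\zeta)^{m_\zeta}
\]
has degree at most $2-m_\infty$. We now change basis so that $\sigma$ is the only denominator in the traceless part of the system. The effect on $S$ is a rational spectral transformation in the sense of Zhedanov~\cite{Zhedanov}.

\begin{lemma}\label{lemma:lattice}
Assume condition {\rm(ii)}. For each $\zeta\in\Sigma$, there are a submodule $\Lambda_\zeta\subset\C[[z]]^2$ of rank two, a scalar $\chi_\zeta\in\C((z))$, and an integer $k_\zeta\ge0$ such that $z^{m_\zeta}(\nabla-\chi_\zeta)$ preserves $\Lambda_\zeta$ and $z^{k_\zeta}u_0\in\Lambda_\zeta$. In forms {\rm(0)} and {\rm(1)}, $k_\zeta=0$. The map induced on $\Lambda_\zeta/z\Lambda_\zeta$ has eigenvalues $0$ and $k_\zeta$ in form {\rm(2)}, and it is nilpotent in form {\rm(3)}.
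\end{lemma}
\begin{proof}
Let $Z$ be the finite-dimensional algebra of matrices over $\C((z))$ that commute with $\nabla$.

In forms (0) and (1), let $\Lambda_\zeta=\{v:Zv\subset\C[[z]]^2\}$. This module has rank two and is stable under $Z$, and it contains $u_0$ by Proposition~\ref{proposition:index}(b). Since $Z$ contains the projections onto $f_1$ and $f_2$, the module has a basis $z^if_1,z^jf_2$. In form (0), $Z$ also contains the exchange of $f_1$ and $f_2$, so $i=j$. We take $\chi_\zeta=\chi+i/z$ in form (0) and $\chi_\zeta=\chi_1+i/z$ in form (1).

In form (2), we multiply both basis vectors by one power of $z$, adjusting $\chi$, so that $f_1$ lies in $\C[[z]]^2$ and does not vanish at $z=0$. Write $u_0=y_1f_1+y_2f_2$. The map $f_2\mapsto f_1$, $f_1\mapsto0$ belongs to $Z$, so $y_2\in\C[[z]]$ by Proposition~\ref{proposition:index}(b). Choose $k_\zeta$ so large that $z^{k_\zeta}f_2$ and $z^{k_\zeta}y_1$ have no pole. We let $\Lambda_\zeta$ be spanned by $f_1$ and $z^{k_\zeta}f_2$, and take $\chi_\zeta=\chi$.

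In form (3), we take $\Lambda_\zeta=z^j\C[[z^{1/2}]]$ for a large $j$, then a large $k_\zeta$, and $\chi_\zeta=\chi$. The induced map is multiplication by a multiple of $z^{1/2}$, so it is nilpotent.
\end{proof}

\begin{proof}[Proof that {\rm(ii)} implies {\rm(iii)}]
The vectors in $\C[x]^2$ that lie in every $\Lambda_\zeta$ form a free module of rank two, whose completion at $\zeta$ is $\Lambda_\zeta$ by the Chinese remainder theorem. Let the columns of $G$ be a basis, and let:
\[
\tilde A=G^{-1}(AG-G'),\qquad M=\sigma\left(\tilde A-\tfrac12\tr\tilde A\right),\qquad\tilde q=\prod_{\zeta\in\Sigma}(x-\zeta)^{k_\zeta},\qquad P=\tilde q\,G^{-1}u_0.
\]
By Lemma~\ref{lemma:lattice}, $M$ is a traceless polynomial matrix and $P$ is a polynomial vector. We define $\partial$ from $\sigma$ and $M$ as in \S\ref{section:models}.

Write $G^{-1}w=f\tilde w$, where $f\in\C((1/x))$ and $\tilde w=(\tilde S,1)^\top$. The series $\tilde S$ is not rational, and:
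\begin{equation}\label{eq:newriccati}
\sigma\tilde w'-M\tilde w=\varphi\tilde w,\qquad\varphi=\sigma\left[\frac{\phi-\psi}{2}-\frac{f'}{f}-\frac{(\det G)'}{2\det G}\right].
\end{equation}
Hence $\deg\varphi\le\deg\sigma+m_\infty-1\le1$.

We expand $\tilde S$ in its continued fraction. This gives polynomial rows $e_j$ with $e_{j+1}=t_je_j-\hat a_je_{j-1}$, where $t_j$ is monic and nonconstant, and where $\hat a_j$ and $\det(e_j,e_{j-1})$ are nonzero constants. The denominator $\pi_j=e_ju_0$ of the $j^{\rm th}$ convergent has degree $d_j$, the remainder $\epsilon_j=e_j\tilde w$ has degree $-d_{j+1}$, and $d_{j+1}-d_j=\deg t_j$. For any two rows:
\begin{equation}\label{eq:det}
\det(e,\tilde e)=(eu_0)(\tilde e\tilde w)-(e\tilde w)(\tilde eu_0).
\end{equation}
The second entry of Eq.~\eqref{eq:newriccati} gives $Mu_0=\varphi u_0+M_{21}\tilde w$, and we find:
\[
\det(e_j,\partial e_j)=\sigma(\pi_j\epsilon_j'-\pi_j'\epsilon_j)-2\varphi\pi_j\epsilon_j-M_{21}\epsilon_j^2.
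\]
The left-hand side is a polynomial. On the right, the first two terms have degree at most $1-\deg t_j$, and the last has negative degree for large $j$. For large $j$, the determinant is therefore a constant, and it is zero unless $\deg t_j=1$.

If it is zero, then the $j^{\rm th}$ convergent solves the same Riccati equation as $\tilde S$. This happens for at most two values of $j$, because the cross-ratio of four solutions is constant and $\tilde S$ is not rational. Hence $t_j=x-\hat b_j$ for large $j$, and we shift the index so that $d_n=n$ for large $n$. We are now in the setting of \S\ref{section:models}, and:
\[
\theta_n=\frac{\det(\partial e_n,e_n)}{\det(e_{n+1},e_n)}
\]
is a nonzero constant. By Lemma~\ref{lemma:five}, after an affine change of variable the polynomials $P_n=e_nP$ satisfy a model recurrence.

Let $g_n$ be the first row of $\Phi_nG$, so that $g_nP=\tilde qp_n$. We have $\deg(g_nu_0)\le n+\OO(1)$ and, by Eq.~\eqref{eq:pade}, $\deg(g_n\tilde w)\le\OO(1)-n$. By Eq.~\eqref{eq:det}, the polynomials $\det(g_n,e_n)$ and $\det(g_n,e_{n-1})$ have bounded degree. Thus $g_n$ is a combination of $e_n$ and $e_{n-1}$ with polynomial coefficients of bounded degree. By the recurrence, $\tilde qp_n$ is a linear combination of the $P_{n+j}$ with $j$ bounded.

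It remains to compare $\tilde q$ with $q$. A zero $\zeta$ of $\tilde q$ has form (2) or (3). In form (2), it is a simple zero of $\sigma$, and Lemma~\ref{lemma:lattice} and Eq.~\eqref{eq:residue} show that the parameter at $\zeta$ is $\pm k_\zeta$. In form (3), it is a double zero of $\sigma$ and $M(\zeta)$ is nilpotent, so the recurrence is of Lommel type and we may take $k=k_\zeta$ in Table~\ref{table:models}. Hence $\tilde q$ divides $q$. Multiplying by $q/\tilde q$ and using the recurrence once more gives Eq.~\eqref{eq:banded}. This completes the proof of Theorem~\ref{theorem:main}.
\end{proof}

\section{Fast transforms for the whole class}\label{section:fast}

Bostan, Salvy, and Schost convert between an arbitrary orthogonal basis and the monomial basis in $\OO(N\log^2N)$ arithmetic operations~\cite{BSS2}, and in $\OO(N\log N)$ operations for Hermite, Laguerre, and Jacobi polynomials~\cite{BSS1}. Theorem~\ref{theorem:main} lets us extend the second bound to every solution of a polynomial eigenvalue problem. We regard the family as fixed. Its recurrence coefficients are given, as are the affine map, the model parameters, $q$, $s$, and two consecutive $P_n$ in (iii).

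\begin{theorem}\label{theorem:fast}
Let $\{p_n\}$ solve a polynomial eigenvalue problem. A polynomial of degree at most $N$ can be converted from the basis $\{p_n\}$ to the monomial basis, and back, in $\OO(N\log N)$ exact arithmetic operations over $\C$, including all precomputation. The same bound therefore holds for the connection problem between any two such families.
\end{theorem}
\begin{proof}
An affine change of variable costs $\OO(N\log N)$ operations~\cite[\S2.1]{BSS1}. We may therefore assume Eq.~\eqref{eq:banded} and expand in powers of $z$, where $z=x-1$ in the Jacobi case and $z=x$ otherwise.

The degrees of the $P_n$ cannot decrease forever. Once $\deg P_n\ge\deg P_{n-1}$, they increase by one at each step, with a fixed leading coefficient. After rescaling and shifting the index, which changes $c$ and $s$, the series $\tilde P_n=P_n/q$ has leading term $z^n$ for large $n$, and:
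\begin{equation}\label{eq:unitband}
p_n=\sum_{j=0}^sv_{n,j}\tilde P_{n-j},\qquad v_{n,0}=1.
\end{equation}
The $v_{n,j}$ are determined by the leading $s+1$ coefficients of these series. The two recurrences supply them in $\OO(1)$ operations per degree.

Let $\nu=n+c$. In the Hermite case, let $\gamma_{2j}(n)=(-\nu)_{2j}/[j!(-4)^j]$ and $\gamma_{2j+1}(n)=0$. In the other four cases, in the order of Table~\ref{table:models}, let $\gamma_k(n)$ be:
\[
\frac{(-1)^k(-\nu)_k(-\nu-\alpha)_k}{k!},\qquad
\frac{(-2)^k(-\nu)_k(-\nu-\alpha)_k}{k!\,(-2\xi)_k},\qquad
\frac{2^k(-\nu)_k}{k!\,(-2\xi)_k},\qquad
\frac{(-2)^k}{k!\,(-2\xi)_k}.
\]
For $c=0$ in the four classical cases, $\gamma_k(n)$ is the coefficient of $z^{n-k}$ in the monic classical polynomial. For each $k$, the coefficient of $z^{n+1-k}$ in Eq.~\eqref{eq:model} is thus an identity between rational functions of $\nu$, and it holds for every $c$ wherever the denominators are nonzero. The Lommel identity follows from the Bessel identity on multiplying $\gamma_k$ by $(-2/\alpha)^k$ and letting $\alpha\to\infty$ with $\xi$ fixed.

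For large $n$, the sums:
\[
y_n=\sum_{0\le k\le3n/2}\gamma_k(n)z^{n-k}
\]
are therefore defined, and they satisfy Eq.~\eqref{eq:model} up to an error of degree at most $1-n/2$. Let $\epsilon_n=y_n/y_{n-1}-\tilde P_n/\tilde P_{n-1}$. Dividing the two recurrences by $y_n$ and $\tilde P_n$ and subtracting, we find:
\[
\deg\epsilon_{n+1}\le\max\{\deg\epsilon_n-2,\ 1-3n/2\},
\]
so that $\deg\epsilon_n\le\OO(1)-3n/2$. The quotients $\tilde P_n/y_n$ thus converge formally to a series $f=1+f_1z^{-1}+\cdots$, and:
\begin{equation}\label{eq:toeplitz}
\deg(\tilde P_n-fy_n)\le\OO(1)-n/2<0\quad\hbox{for large $n$}.
\end{equation}

The coefficients $f_1,\ldots,f_N$ are those of $\tilde P_N/y_N$, so they cost $\OO(N\log N)$ operations once $P_N$ is known. In the notation of \S\ref{section:models}, $P_N=e_N(P_{n_0},P_{n_0-1})^\top$, and the two entries of $e_N$ have leading coefficients $1$ and $-\hat a_{n_0}$. By Lemma~\ref{lemma:QEP}, each entry has degree $l-1$, where $l=N-m$, and solves a banded upper-triangular system whose diagonal at $t=j-1$ is:
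\[
(l-j)(l+j)\left[\theta_m+\tfrac12\sigma''(l+j)\right]\left[\theta_m+\tfrac12\sigma''(l-j)\right].
\]
If $n_0$ is large, this is nonzero for $0<j<l$. Back substitution therefore gives $P_N$ in $\OO(N)$ operations.

Let $X$ be the unit upper-triangular matrix whose column $n$ holds the coefficients of $p_n$ in powers of $z$, and fix a large $n_1$. The first $n_1$ rows of $X$ follow from Eq.~\eqref{eq:rec} in $\OO(N)$ operations. It suffices to apply and invert the trailing block, with indices from $n_1$ to $N$. By Eqs.~\eqref{eq:unitband} and~\eqref{eq:toeplitz}, this block is a product of three unit upper-triangular matrices:
\[
\big(f_{n-\ell}\big)_{\ell,n}\ \big(\gamma_{n-\ell}(n)\big)_{\ell,n}\ \big(v_{n,n-\ell}\big)_{\ell,n}.
\]
The first is Toeplitz and the third is banded, so both can be applied and inverted within the stated cost. For the second, we use:
\[
(-\nu)_{n-\ell}=(-1)^{n-\ell}\frac{\Gamma(n+c+1)}{\Gamma(\ell+c+1)},\qquad\frac{1}{(-2\xi)_{n-\ell}}=(-1)^{n-\ell}\frac{\Gamma(2\xi+1-n+\ell)}{\Gamma(2\xi+1)},
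\]
and the analogous formula for $(-\nu-\alpha)_{n-\ell}$. Up to invertible diagonal scalings, which cost $\OO(N)$ operations, this factor is Toeplitz in the Hermite and Laguerre cases. In the other cases, it is the Toeplitz-dot-Hankel matrix (compare~\cite{TWO}) with entries $H_{i,j}=(g)_{i+j}/(j-i)!$ for $0\le i\le j$, where $g=\theta_{n_1}$ has positive real part. Its generating function is:
\[
\sum_{i\le j}H_{i,j}z^it^j=(1-t)^{-g}\sum_{i\ge0}(g)_{2i}\left[\frac{zt}{(1-t)^2}\right]^i.
\]
Thus $H^\top$ is the product of a triangular Toeplitz matrix, the matrix of composition with $t/(1-t)^2$, and an invertible diagonal matrix. This composition is built from M\"obius maps and one squaring, so it can be applied, inverted, and transposed in $\OO(N\log N)$ operations by~\cite[Theorems 1--4]{BSS1}.
\end{proof}

\section{Conclusions}

We have found every orthogonal polynomial sequence that solves a nondegenerate monic polynomial eigenvalue problem with degree-preserving coefficients. The quadratic problem of~\cite{KS} is the basic example: by \S\ref{section:sufficiency}, an eigenvalue problem for any family on the list can be derived from Lemma~\ref{lemma:QEP}. The classification also marks the reach of transforms based on such problems. Raising the order or the degree brings in the classical weights divided by polynomials, but it does not bring in a semi-classical weight such as $e^{-x^4}$.

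Three questions remain. We have not determined the least degree $d$ for a given family; in particular, the selection of the families with $d=1$ is the subject of~\cite{CastilloShapiro} and is not reproved here. We have not treated monic problems whose coefficients raise the degree. Finally, Theorem~\ref{theorem:fast} counts exact operations and passes through the monomial basis, and we make no claim about its stability in floating-point arithmetic.

\end{document}
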